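# Divergence of an All-at-Once Multigrid Method for Elliptic Optimal Control Problems with Measurable Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multigrid method of Schöberl, Simon and Zulehner for distributed elliptic control converges robustly if the state equation has full elliptic regularity, the regularization parameter satisfies $\alpha\ge c\,h^4$, and the number $m$ of smoothing steps is large. We show that regularity cannot be omitted. On the unit cube in one, two or three dimensions there is a bounded, uniformly positive diffusion coefficient of large contrast such that, for every sufficiently large $m$, the two-grid method and the W-cycle diverge on infinitely many levels, with $\alpha$ of order $m^2h^4$. This holds simultaneously for all admissible relaxation parameters within fixed bounds. The coefficient can be chosen so that the spectral radius exceeds any prescribed number below $\sqrt2$. In contrast, for one of the two smoothers, suitably damped, the two-grid method with a single smoothing step converges robustly for every bounded, uniformly positive coefficient.

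**Key words.** multigrid methods, all-at-once methods, elliptic optimal control, rough coefficients, lower bounds

**AMS subject classifications.** 65N55, 65N22, 49M25

## 1. Introduction

The subject of this paper is the iterative solution of the following control problem: Minimize

$$\frac12\int_\Omega (y-y_d)^2\,dx+\frac\alpha2\int_\Omega u^2\,dx$$

over all states $y\in H^1(\Omega)$ and controls $u\in L^2(\Omega)$ related by

$$\int_\Omega (a\,\nabla y\cdot\nabla z+y\,z)\,dx=\int_\Omega u\,z\,dx\quad\text{for all } z\in H^1(\Omega).\tag{1.1}$$

Here $\Omega=(0,1)^d$ with $d\in\{1,2,3\}$, $y_d$ is the desired state, and $0<\alpha\le1$. The coefficient $a$ is measurable with $0<a_-\le a\le a_+$, so the bilinear form in (1.1) is symmetric, coercive and bounded.

All-at-once multigrid methods treat the optimality system as a whole, see, e.g., [3], [11]. For $a=1$, Schöberl, Simon and Zulehner [10] analyzed such a method with symmetric Uzawa smoothers. Under full elliptic regularity they bounded the two-grid rate by $c\,(1+\alpha^{-1/2}h^2)/\sqrt m$, where $h$ is the mesh size and $m$ the number of smoothing steps. Takacs and Zulehner treated collective point smoothers [12] and weakened full regularity to partial regularity [13]. Brenner, Liu and Sung [5] obtained the rate $O(1/m)$ on convex domains with a different smoother. All of these robust results need some regularity and sufficiently many smoothing steps.

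The introduction of [10] points to an extension to general state equations with a symmetric, coercive and bounded form. It is natural to ask whether these three properties alone suffice. For the state equation by itself they do: a Galerkin cycle with an energy reducing smoother cannot diverge, and uniform two-grid convergence needs no regularity [4]. One might therefore expect a rough coefficient to slow down the all-at-once method, and additional smoothing to do no harm.

We show that this expectation is wrong. Fix bounds for the relaxation parameters and a number $\lambda<\sqrt2$. Then there is one coefficient $a$ such that, for every sufficiently large $m$, both the two-grid method and the W-cycle of [10] have spectral radius greater than $\lambda$ on infinitely many levels (Theorem 5.5). This happens for values of $\alpha$ of order $m^2h^4$, well inside the range $\alpha\ge c\,h^4$, and no choice of relaxation parameters within the fixed bounds prevents it. For suitable $a_\pm$, such coefficients are generic in the sense of Baire. The failure comes from repeated smoothing: for the smoother of [10, Remark 4], suitably damped, a single step always gives robust two-grid convergence (Theorem 3.2).

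The mechanism is visible in $\mathbb C^2$. In complex notation the scaled optimality system has the matrix $K+iM$. Take one unknown dominated by stiffness and one dominated by mass, so that the matrix is $\operatorname{diag}(1,i)$, and let $(1,1)^T$ span the coarse space. Suppose that smoothing keeps the first unknown and rotates the second by three quarters of a turn. The two-grid matrix is then

$$\frac1{1+i}\begin{bmatrix}i&-i\\-1&1\end{bmatrix}\begin{bmatrix}1&0\\0&e^{-3\pi i/2}\end{bmatrix},$$

and it has the eigenvalue $1+i$. Our task is to realize this example by finite elements, with bounds $a_\pm$ independent of $m$ and $h$.

Two ingredients are well known. Standard coarse spaces see the arithmetic mean of a layered coefficient instead of its harmonic mean, cf. [1], and an oblique coarse grid correction can increase the error [9]. Recently, Wong [15] proved divergence of the V-cycle for non-Galerkin cell-centred hierarchies, in which the two-grid method and the W-cycle still converge. In our example the coarse problems are Galerkin problems, all levels are uniformly well-posed, and the smoother converges on its own. We know of no earlier divergence result of this kind for the control problem.

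Sections 2 and 3 introduce the discrete problem and the method, and contain the result on one smoothing step. In Section 4 we construct the coefficients and compute the coarse grid correction. Section 5 treats the smoother and ends with the main theorem. Two auxiliary lemmas are proved in an appendix.

## 2. Framework and basic estimates

Divide $\Omega$ into cubes of side $h_k=2^{-k}$, and split each cube into the $d!$ simplices sharing its main diagonal. These Kuhn triangulations $\mathcal T_k$ are nested. For $d=2$ they are the meshes of the experiments in [10]. Let $V_k$ be the space of continuous piecewise linear functions on $\mathcal T_k$, and let $X_k=V_k\times V_k$.

Functions are identified with their vectors of nodal values. We write $(\cdot,\cdot)$ for the Euclidean inner product, $(v,w)_P=(Pv,w)$ and $\|\cdot\|_P$ for the inner product and norm of a positive definite matrix $P$, and $\rho$ for the spectral radius.

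**Scaling.** After elimination of the control, the unknowns are the state $y$ and the adjoint state $p$. As in [10], we take $\alpha^{-1/2}p$ as the second unknown and interchange the two equations. We also multiply the adjoint equation by $\alpha^{-1/2}$ and stretch $\Omega$ to $\Omega_\alpha=(0,\alpha^{-1/4})^d$. Up to a common factor, the system matrix becomes

$$\mathcal A_k=\begin{bmatrix}K_k&-M_k\\M_k&K_k\end{bmatrix}=K_k+JM_k,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.\tag{2.1}$$

Here $M_k$ is the mass matrix on $\Omega_\alpha$, and $K_k=K_k^0+\alpha^{1/2}M_k$, where $K_k^0$ represents $\int_{\Omega_\alpha}a\nabla y\cdot\nabla z$. Matrices and functionals on $V_k$ act on pairs componentwise, and $2\times2$ matrices act pointwise.

These transformations do not change the spectra of the iterations below. Unless stated otherwise we work on $\Omega_\alpha$, where the mesh width is

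$$H_k=\alpha^{-1/4}h_k .$$

The level index is dropped where possible.

**Well-posedness.** On $V_k$ and $X_k$ we use the norms

$$\|v\|_0=\|v\|_M,\qquad \|v\|_X=\|v\|_{K+M},\qquad \|v\|_2=\|M^{-1}(K+M)v\|_0 .$$

Since $J$ is skew-symmetric and orthogonal, we have (cf. [5], [10])

$$|(\mathcal Av,w)|\le\|v\|_X\|w\|_X,\qquad(\mathcal Av,(I+J)v)=\|v\|_X^2,\qquad\|(I+J)v\|_X=\sqrt2\,\|v\|_X .$$

Hence, for every subspace $V'\subset V_k$ and every $v\in V'\times V'$,

$$\|v\|_X\le\sqrt2\sup_{0\ne w\in V'\times V'}\frac{(\mathcal Av,w)}{\|w\|_X}.\tag{2.2}$$

The Galerkin projection $\Pi_k:X_k\to X_{k-1}$ is defined by $(\mathcal A(v-\Pi_kv),w)=0$ for all $w\in X_{k-1}$. For $e=v-\Pi_kv$ we have $\|e\|_X^2=(\mathcal Ae,(I+J)v)$. Together with (2.2) this gives

$$\|\Pi_k\|_X\le\sqrt2,\qquad\|I-\Pi_k\|_X\le\sqrt2.\tag{2.3}$$

**Regularity.** The coarse levels of our example will satisfy the following condition.

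*Assumption (P).* We have $\alpha=16^{-n}$ for an integer $n\ge0$, and $a$ is constant on each cube of the grid of width $\eta$ in $\Omega_\alpha$, where $\eta\le1$ is a power of $2$.

Throughout the paper we fix $0<\kappa\le1/125$, which will bound the relaxation parameters, and $1\le\lambda<\sqrt2$. We may assume $a_-\le1$ and $a_+\ge2$. There are two kinds of generic constants:

- $c$ depends only on $d$, $\kappa$ and $\lambda$;
- $C$ may also depend on $a_\pm$, and on $\eta$ where (P) is used.

Neither depends on $k$, $\alpha$, $m$, the relaxation parameters, or other properties of $a$.

**Lemma 2.1.** *Under Assumption (P) there is $s\in(0,1/4]$, depending only on $d$, $a_\pm$ and $\eta$, such that for $k\ge1$, $H_k\le1$ and $v\in V_k$,*

$$\inf_{w\in V_{k-1}}\|v-w\|_X\le C\,\|v\|_X^{1-s}\,(H_k\|v\|_2)^s .$$

The proof is in the appendix.

## 3. The multigrid method and one smoothing step

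In our scaling, the smoothers of [10] have the error propagation matrix

$$\mathcal S=I-\omega\hat{\mathcal A}^{-1}\mathcal A,\qquad\hat{\mathcal A}=\begin{bmatrix}\hat K&-M\\M&\hat S-M\hat K^{-1}M\end{bmatrix},\qquad\hat K=\sigma^{-1}\operatorname{diag}K .$$

With $S=K+M\hat K^{-1}M$, the two choices of $\hat S$ are

$$\hat S=\tau^{-1}\operatorname{diag}S\tag{3.1}$$

and, from [10, Remark 4],

$$\hat S=\hat K+M\hat K^{-1}M.\tag{3.2}$$

We call the relaxation parameters *admissible* if, on every level,

$$\sigma,\tau\ge\kappa,\qquad\hat K\ge K,\qquad\hat S\ge S,\qquad\kappa\le\omega\le2-\kappa.\tag{3.3}$$

For (3.2) we put $\tau=\sigma$. These are the conditions of [10, (4.9) and Remark 3], and they imply $\sigma,\tau\le1$. The parameters may depend on $k$, $\alpha$, $m$ and $a$. Since $K$ and $S$ have at most $125$ entries per row, the largest values of $\sigma$ and $\tau$ with $\hat K\ge K$ and $\hat S\ge S$ are admissible, and so is $\omega=1.6$.

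With $m$ smoothing steps, the two-grid method and the W-cycle propagate the error by

$$E_k=(I-\Pi_k)\mathcal S_k^m\qquad\text{and}\qquad E_k=(I-\Pi_k+E_{k-1}^2\Pi_k)\mathcal S_k^m,\quad E_0=0,\tag{3.4}$$

respectively. The next lemma, also proved in the appendix, will allow us to pass from the first method to the second.

**Lemma 3.1.** *Let the parameters be admissible.*

(a) *We have $\rho(\mathcal S_k)<1$. If $H_k\le1$, then $\|\mathcal S_k^m\|_X\le C$ for all $m$.*

(b) *If Assumption (P) holds, $H_k\le1$ and $m\ge C$, then the W-cycle satisfies $\|E_k\|_X\le Cm^{-s/4}$.*

A single smoothing step can be analyzed without any regularity.

**Theorem 3.2 (One smoothing step).** *Consider the smoother (3.2) with $\omega=1$, $\sigma\ge\kappa$ and $\hat K\ge2K$, for instance $\sigma=1/8$. There is $\rho_0<1$, depending only on $d$, $\kappa$ and $a_\pm$, such that the two-grid method with $m=1$ satisfies $\rho(E_k)\le\rho_0$ for all $k\ge1$, all $\alpha\in(0,1]$ and all measurable $a$ with $a_-\le a\le a_+$.*

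*Proof.* The value $\sigma=1/8$ is possible because $K\le(d+1)\operatorname{diag}K$. Identify $(y,p)$ with $y+ip$. Then $\mathcal A$ and $\hat{\mathcal A}$ become $A=K+iM$ and $\hat A=\hat K+iM$, and $E_k$ is complex linear.

Let $E_kv=\zeta v$ with $\zeta\ne0$ and $\|v\|_X=1$, and put $w=\hat A^{-1}Av$. Then $\zeta v=(I-\Pi)(v-w)$, and $z^*Av=0$ for every coarse function $z$. Therefore

$$\bar\zeta P=P-P',\qquad P=v^*Av=\|v\|_K^2+i\|v\|_0^2,\qquad P'=w^*Av=\|w\|_{\hat K}^2+i\|w\|_0^2 .$$

By Cauchy's inequality and $2K\le\hat K$,

$$|P'|^2\le(\|v\|_K\|w\|_K+\|v\|_0\|w\|_0)^2\le\|v\|_K^2\|w\|_{\hat K}^2+2\|v\|_0^2\|w\|_0^2 .$$

Expanding $|P-P'|^2$ and using $|P|\le1$, we obtain

$$|\zeta|^2\le1-\|v\|_K^2\|w\|_{\hat K}^2.\tag{3.5}$$

The matrix $\hat K$ is spectrally equivalent to $H^{-2}M$. The vector $e=v-w$ solves $\hat Ae=(\hat K-K)v$, so $\|e\|_X^2\le\sqrt2\,|e^*\hat Ae|\le CH^{-2}\|e\|_X$. By (2.3), $|\zeta|\le1/2$ if $H$ exceeds a constant $H_*$.

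If $H\le H_*$, choose a coarse quasi-interpolant $z$ with $\|v-z\|_0\le CH\|v\|_K$. Then

$$2^{-1/2}\le|P|=|(v-z)^*\hat Aw|\le C\,\|v\|_K\|w\|_{\hat K},$$

and (3.5) completes the proof. ∎

## 4. A family of coefficients and the coarse grid correction

We begin with the real form of the example from the introduction. Put $\lambda_1=(\lambda+\sqrt2)/2$, and let $\mathcal G$ be the set of matrices $G=\operatorname{diag}(g_1,g_2)$ with $g_1,g_2\in[\kappa^2/24,1]$. The matrix $G$ will encode the relaxation parameters.

**Lemma 4.1.** *There are $N\ge1$ and $b_1,\dots,b_q\in(0,1]$, depending only on $\kappa$ and $\lambda$, such that for every $G\in\mathcal G$ the matrix*

$$Z=\operatorname{diag}(Z_1,\dots,Z_q),\qquad Z_\nu=\big(e^{-G/N}J+e^{-GJ/b_\nu}\big)(I+J)^{-1},\tag{4.1}$$

*satisfies $\rho(Z)>\lambda_1$.*

*Proof.* Choose $N$ with $2e^{-2/N}>\lambda_1^2$, and let $g=\sqrt{g_1g_2}$. Since $(GJ)^2=-g^2I$, the value $b=2g/(3\pi)$ gives $e^{-GJ/b}=GJ/g$. The corresponding block has determinant

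$$\tfrac12\det\big(e^{-G/N}+G/g\big)\ge\tfrac12e^{-2/N}(1+g_1/g)(1+g_2/g)\ge2e^{-2/N}>\lambda_1^2 .$$

With the same $b$, the determinant exceeds $\lambda_1^2$ in a neighborhood of $G$. Finitely many such neighborhoods cover $\mathcal G$. ∎

**The coefficients.** Let $\delta$ be a small power of $2$, and put

$$\eta=\delta^4,\qquad a_-=\delta^7,\qquad a_+=N\delta^{-3}.$$

From now on $\delta$ is sufficiently small in terms of the constants $c$, and $m$ is sufficiently large in terms of $\delta$. The constants $C$ depend on $\delta$, while the constants $c$ do not.

Given $m$ and a large integer $n$, we determine $\alpha$ and the level $k$ by

$$\alpha=16^{-n},\qquad H=H_k=2^{n-k},\qquad\tfrac14<mH^2\le1.\tag{4.2}$$

We may assume $\alpha^{1/2}\le\delta$ and $2H\le\eta$.

Let $\Sigma=(0,\delta)^{d-1}$, a factor which is omitted for $d=1$, and define

$$B_j=((j-1)\eta,j\eta)\times\Sigma\quad(j=1,2,3),\qquad B_4=(3\eta,3\eta+\delta)\times\Sigma .$$

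The sets $B_2,B_3,B_4$ make up the box $B=(\eta,3\eta+\delta)\times\Sigma$. A *cell* is the $\eta$-neighborhood $Q$ of $B$ in the maximum norm, and we put $B_0=Q\setminus(B\cup B_1)$. On a cell with parameter $b$ the coefficient is as follows.

| part | volume | coefficient | role |
|---|---|---|---|
| $B_0$ | $\le c\delta^{d+3}$ | $\delta^7$ | insulation |
| $B_1$ | $\delta^{d+3}$ | $\delta^5$ | stiffness of the first unknown |
| $B_2$ | $\delta^{d+3}$ | $N\delta^{-3}$ | slows the smoothing of the first unknown |
| $B_3$ | $\delta^{d+3}$ | layered | joins the unknowns on the coarse grid only |
| $B_4$ | $\delta^d$ | $b$ | mass of the second unknown |

The box $B_3$ consists of layers of width $H$ orthogonal to the $x_1$-axis. On every second layer, called *soft*, we set $a=\delta^6$. On the remaining part of each $T\in\mathcal T_{k-1}$ in $B_3$, we let $a$ be the constant for which the mean of $a$ over $T$ is $1$. This constant lies in $[1,2^d]$, because both layers meeting $T$ contain a half-size copy of $T$.

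Take a box $\Omega'\subset\Omega_\alpha$ with integer vertices. In it place $q$ integer translates of the cell, with parameters $b_1,\dots,b_q$. In the maximum norm, their mutual distances are at least $1$, and their distance from $\partial\Omega'$ is at least $m+1$. On the rest of $\Omega'$ set $a=1$. Outside $\Omega'$, let $a$ be any function with values in $[a_-,a_+]$ that is constant on the cubes of the integer grid. We call such an $a$ a *test coefficient* for $(m,n)$.

Let $\bar a$ be obtained from $a$ by putting $\bar a=1$ on the boxes $B_3$. Then $\bar a$ satisfies Assumption (P), $a\le2^d\bar a$, and $a$ and $\bar a$ produce the same matrices on all levels below $k$.

**Two functions per cell.** Let $\chi\in V_{k-1}$ be the finite element function on the mesh of width $\eta$ that equals $1$ at the nodes in $\overline B$ and $0$ at all other nodes. Let $t(x_1)$ be the continuous function that vanishes for $x_1\le2\eta$, equals $1$ for $x_1\ge3\eta$, has slope $2/\eta$ on the soft layers, and is constant on the other layers. With the nodal interpolation $I_k$ onto $V_k$, put

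$$\phi_2=\delta^{-d/2}I_k(\chi t),\qquad\phi_1=\delta^{-d/2}\chi-\phi_2,$$

$$\ell_1(v)=\frac{\delta^{d/2}}{|B_2|}\int_{B_2}v,\qquad\ell_2(v)=\frac{\delta^{d/2}}{|B_4|}\int_{B_4}v .$$

Then $\phi_1+\phi_2\in V_{k-1}$, and the functionals $\ell_1,\ell_2$ are dual to $\phi_1,\phi_2$. A superscript $\nu$ indicates the cell when necessary.

We also need the diagonal matrix

$$D=\frac{H^2}{2d}\operatorname{diag}K^0 .$$

On a Kuhn simplex, the squared gradients of the barycentric coordinates are $H^{-2}$ times $1,2,\dots,2,1$, and these numbers add up to $2d$. So $(Dv,w)$ is a quadrature formula for $\int avw$ that has positive weights and is exact for constants on each element. Consequently, $(Dv,v)$ is elementwise equivalent to $\int av^2$ with constants $c$, and

$$\Big|(Dv,w)-\int avw\Big|\le CH\|v\|_X\|w\|_X\le\delta\|v\|_X\|w\|_X.\tag{4.3}$$

**Lemma 4.2.** *For each cell and all $v\in V_k$,*

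$$\|\phi_i\|_X\le c,\quad|\ell_i(v)|\le c\|v\|_X,\quad\int_{Q\setminus B_4}v^2\le c\delta\|v\|_X^2,\quad\int_{\Omega'}av^2\le c\|v\|_X^2.\tag{4.4}$$

*Moreover, if $\approx$ denotes equality up to $c\delta^{1/2}\|v\|_X$, then*

$$\begin{aligned}(K\phi_1,v)&\approx\ell_1(v),&(M\phi_1,v)&\approx0,&(D\phi_1,v)&\approx N\ell_1(v),\\(K\phi_2,v)&\approx0,&(M\phi_2,v)&\approx\ell_2(v),&(D\phi_2,v)&\approx b\,\ell_2(v),\end{aligned}\tag{4.5}$$

*and $\ell_1(v)\approx\ell_2(v)$ whenever $v\in V_{k-1}$.*

*Proof.* Let $\|v\|_X=1$. We have $|\phi_i|\le\delta^{-d/2}$ and $|\nabla\phi_i|\le c\delta^{-d/2}/\eta$. In $B_3$ the gradients vanish outside the soft layers. Hence

$$\int_{B_0\cup B_3}a|\nabla\phi_i|^2\le c\delta,\qquad\int_{Q\setminus B_4}\phi_i^2\le c\delta^3.\tag{4.6}$$

Both functions are constant on $B_2$ and on $B_4$. On $B_1$ we have $\phi_2=0$ and $\phi_1=\delta^{-d/2}x_1/\eta$, so $\int_{B_1}a|\nabla\phi_1|^2=1$. Since $\int_{B_4}\phi_2^2=1$, it follows that $\|\phi_i\|_X\le c$.

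On the outward normal segments of length $1$ over the faces of $Q$ we have $a=1$. The one-dimensional trace inequality therefore gives $\|v\|_{L^2(\partial Q)}\le c$. The set $Q\setminus B_4$ lies within distance $3\eta$ of $\partial Q$, so

$$\int_{Q\setminus B_4}v^2\le c\eta\|v\|_{L^2(\partial Q)}^2+c\eta^2\|\nabla v\|_{L^2(Q)}^2\le c(\delta^4+\delta^8\delta^{-7})\le c\delta .$$

Let $\bar v(x_1)$ be the mean of $v$ over $\{x_1\}\times\Sigma$. The trace bound gives $\delta^{d/2}|\bar v(0)|\le c\delta^{1/2}$. By Cauchy's inequality, for $x_1<x_1'$,

$$\delta^{d/2}|\bar v(x_1')-\bar v(x_1)|\le\delta^{1/2}(x_1'-x_1)^{1/2}\,\|\nabla v\|_{L^2((x_1,x_1')\times\Sigma)}.\tag{4.7}$$

Applying (4.7) in $B_2$, we find

$$\int_{B_1}a\nabla\phi_1\cdot\nabla v=\delta^{d/2}\big(\bar v(\eta)-\bar v(0)\big)\approx\ell_1(v).$$

Furthermore, $\int_{B_2}a\phi_1v=N\ell_1(v)$ and $\int_{B_4}\phi_2v=\ell_2(v)$. Together with (4.3), (4.6) and $\alpha^{1/2}\le\delta$, this proves (4.5), and hence $|\ell_i(v)|\le c$.

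Let $v_j$ be the mean of $v$ over $B_j$. Poincaré's inequality on a box gives

$$\int_{B_j}a\,|v-v_j|^2\le c\delta^2\|v\|_X^2,\qquad j=2,4.\tag{4.8}$$

Thus $\int_{B_2}av^2\le N\ell_1(v)^2+c\delta^2\le c$. Outside the boxes $B_2$ we have $a\le2^d$ in $\Omega'$, which completes (4.4).

Finally, if $v\in V_{k-1}$, then $\int_B\bar a|\nabla v|^2=\int_Ba|\nabla v|^2\le1$, and $\bar a\ge b$ on $B$. So (4.7) yields $|\ell_1(v)-\ell_2(v)|\le c\delta$. ∎

For $\xi=(\xi_1,\dots,\xi_q)$ with $\xi_\nu\in\mathbb R^2$, define

$$\Phi_1\xi=\sum_\nu\phi_1^\nu\xi_\nu,\qquad\Psi\xi=\sum_\nu(\phi_1^\nu J-\phi_2^\nu I)(I+J)^{-1}\xi_\nu .$$

**Theorem 4.3 (Coarse grid correction).** *For every test coefficient,*

$$\|\Psi\xi\|_X\le c|\xi|,\qquad\|(I-\Pi_k)\Phi_1\xi-\Psi\xi\|_X\le c\delta^{1/2}|\xi| .$$

*Proof.* The first estimate follows from (4.4). Put $\xi_\nu'=(I+J)^{-1}\xi_\nu$. The difference $\Phi_1\xi-\Psi\xi=\sum_\nu(\phi_1^\nu+\phi_2^\nu)\xi_\nu'$ lies in $X_{k-1}$. Hence $(I-\Pi_k)\Phi_1\xi-\Psi\xi=-\Pi_k\Psi\xi$. For $v\in X_{k-1}$, Lemma 4.2 gives

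$$|(\mathcal A\Psi\xi,v)|\le\Big|\sum_\nu J\xi_\nu'\cdot\big(\ell_1^\nu(v)-\ell_2^\nu(v)\big)\Big|+c\delta^{1/2}|\xi|\|v\|_X\le c\delta^{1/2}|\xi|\|v\|_X .$$

Now apply (2.2) with $V'=V_{k-1}$. ∎

## 5. The smoother and the divergence of the method

Consider a test coefficient, the level $k$ from (4.2), and either smoother with admissible parameters. We compare $\mathcal S^m$ with a simpler iteration, given by

$$G=\frac{mH^2\omega}{2d}\begin{bmatrix}\sigma&0\\0&\tau\end{bmatrix}\in\mathcal G,\qquad\mathcal D=G^{-1}D,\qquad L=\mathcal D^{-1}\mathcal A,\qquad U=(I-L/m)^m .$$

To obtain constants independent of $\delta$, we must separate the cells from the arbitrary coefficient outside $\Omega'$. Let $R$ keep the nodal values in the interior of $\Omega'$ and set all others to zero. On $X'=RX_k$ put $L'=RL$ and $U'=(I-L'/m)^m$.

The matrix $L$ couples only neighboring nodes. This and (4.4) give

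$$Uv=U'Rv\ \text{ on every cell},\qquad\|Rv\|_{\mathcal D}\le c\|v\|_X\qquad\text{for all }v\in X_k.\tag{5.1}$$

**Lemma 5.1.** *For $v\in X_k$,*

$$\|Uv\|_{\mathcal D}+\|LUv\|_{\mathcal D}\le C\|v\|_X,\qquad\|\mathcal S^m-U\|_X\le Cm^{-1/2}\log m.\tag{5.2}$$

*For $v\in X'$ and $0\le j\le m$,*

$$\|(I-L'/m)^jv\|_{\mathcal D}+\|L'U'v\|_{\mathcal D}+\|U'v\|_X\le c\|v\|_{\mathcal D}.\tag{5.3}$$

*Proof.* The matrices $\mathcal D$ and $M$ are equivalent to $H^dI$, and $\hat K$ to $H^{d-2}I$, with constants $C$. Moreover, $m\omega\mathcal D=\operatorname{diag}(\sigma^{-1},\tau^{-1})\operatorname{diag}K^0$. So both $\hat{\mathcal A}$ and $\operatorname{diag}(\hat K,\hat S)$ differ from $m\omega\mathcal D$ by matrices of Euclidean norm at most $CH^d$. Using (3.3), we get for large $m$

$$\mathcal S=I-\tfrac1m(I+\mathcal F)L,\quad\|\mathcal F\|_{\mathcal D}\le C/m,\qquad K\le(2-\kappa/2)\,m\,\mathcal D.\tag{5.4}$$

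In the $\mathcal D$-inner product, a point in the numerical range of $L$ or $L'$ has the form $z=v^*\mathcal Av$ with $\|v\|_{\mathcal D}=1$. It satisfies

$$x:=\operatorname{Re}z=\|v\|_K^2\in[0,(2-\kappa/2)m],\qquad|\operatorname{Im}z|\le\|v\|_0^2\le C .$$

For $v\in X'$ there is a better bound. In $\Omega'$ we have $a\ge\min_\nu b_\nu$ outside the sets $Q\setminus B_4$, so (4.4) gives $\|v\|_0^2\le c\|v\|_{\mathcal D}^2+c\delta\|v\|_X^2$. For small $\delta$ it follows that

$$\|v\|_0^2\le c\|v\|_{\mathcal D}^2+\tfrac\kappa8\|v\|_K^2\qquad\text{for all }v\in X'.\tag{5.5}$$

Since $|1-x/m|\le1-\kappa x/(4m)$, we have on the numerical range of $L'$

$$|z|\le c+2x,\qquad|1-z/m|\le1-\frac{\kappa x}{8m}+\frac cm .$$

Therefore $|1-z/m|^j\le c$ and $|z|\,|1-z/m|^j\le c\,m/(j+1)$ for $0\le j\le m$.

By the theorem of Crouzeix and Palencia [6], the norm of a polynomial in a Hilbert space operator is at most $1+\sqrt2$ times the maximum modulus of the polynomial on the numerical range. This bounds the first two terms of (5.3). The third is bounded by (5.5) and the identity $\|w\|_K^2=(L'w,w)_{\mathcal D}$ for $w=U'v$.

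The same argument for $L$ gives, with $\mathcal S_0=I-L/m$,

$$\|\mathcal S_0^j\|_{\mathcal D}\le C,\qquad\|L\mathcal S_0^j\|_{\mathcal D}\le C\,m/(j+1),\qquad0\le j\le m .$$

This proves the first part of (5.2). Let $\Lambda=\max_{j\le m}\|\mathcal S^j\|_{\mathcal D}$. From (5.4),

$$\|\mathcal S^j-\mathcal S_0^j\|_{\mathcal D}=\frac1m\Big\|\sum_{l<j}\mathcal S^{j-1-l}\mathcal FL\mathcal S_0^l\Big\|_{\mathcal D}\le C\Lambda\,\frac{\log m}m .$$

Hence $\Lambda\le C$ for large $m$. The second part of (5.2) now follows from $\|v\|_{\mathcal D}\le C\|v\|_X$ and the inverse inequality $\|v\|_X\le C\sqrt m\,\|v\|_{\mathcal D}$. ∎

The jumps across the layered boxes after smoothing are collected in the operator

$$\Theta:X_k\to\mathbb R^{2q},\qquad(\Theta v)_\nu=\ell_1^\nu(Uv)-\ell_2^\nu(Uv).$$

By (4.4), (5.1) and (5.3), $|\Theta v|\le c\|v\|_X$. From now on $\varepsilon$ denotes a generic quantity of the form

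$$\varepsilon=c\,\delta^{1/4}+C\,m^{-s/4}.$$

It can be made arbitrarily small by choosing first $\delta$ and then $m$.

**Lemma 5.2.** *With $Z$ from (4.1), $\|\Theta\Psi-Z\|\le\varepsilon$.*

*Proof.* For $\xi=(\xi_i^\nu)\in\mathbb R^{4q}$ put $\Phi\xi=\sum_{i,\nu}\phi_i^\nu\xi_i^\nu$. Let $Y$ be the block diagonal matrix that acts by $G/N$ on $\xi_1^\nu$ and by $GJ/b_\nu$ on $\xi_2^\nu$. Then $\|Y\|\le c$, and (4.5) gives

$$|(\mathcal A\Phi\xi-\mathcal D\Phi Y\xi,v)|\le c\delta^{1/2}|\xi|\,\|v\|_X .$$

Define $\tilde\Phi=(L')^{-1}\Phi Y$. By (2.2) on $X'$, we have $\|(\tilde\Phi-\Phi)\xi\|_X\le c\delta^{1/2}|\xi|$, and by (5.1) the same holds in the $\mathcal D$-norm. Next,

$$U'\tilde\Phi-\tilde\Phi(I-Y/m)^m=\frac1m\sum_{j<m}(I-L'/m)^{m-1-j}(\tilde\Phi-\Phi)Y(I-Y/m)^j .$$

By (5.3), the function $e=U'\Phi\xi-\Phi e^{-Y}\xi$ therefore satisfies

$$\|e\|_{\mathcal D}\le c(\delta^{1/2}+m^{-1})|\xi|,\qquad\|e\|_X\le c|\xi| .$$

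The last column of (4.5) gives $|\ell_i^\nu(e)|\le c\|e\|_{\mathcal D}+c\delta^{1/2}\|e\|_X\le\varepsilon|\xi|$.

By (5.1), the values $\ell_1^\nu(U\Phi\xi)$ and $\ell_2^\nu(U\Phi\xi)$ thus equal $e^{-G/N}\xi_1^\nu$ and $e^{-GJ/b_\nu}\xi_2^\nu$ up to $\varepsilon|\xi|$. Inserting the coefficients of $\Psi$ proves the claim. ∎

Next we show that the jumps are essentially the only part of a smoothed error that the coarse space cannot represent.

**Lemma 5.3.** *For all $v\in X_k$, $\|(I-\Pi_k)(Uv-\Phi_1\Theta v)\|_X\le\varepsilon\|v\|_X$.*

*Proof.* Let $\|v\|_X=1$, $w=Uv$ and $w'=U'Rv$. Put

$$e=w'-\sum_{i,\nu}\phi_i^\nu\,\ell_i^\nu(w).$$

By (5.1) and (5.3), $\|e\|_X\le c$, and $e$ has mean zero on each $B_2$ and each $B_4$. We first show that $e$ can be removed from the boxes $B$ at little cost.

In each cell, (4.8) and the values of $a$ give

$$\|e\|_{L^2(B_2)}^2\le c\delta^5,\quad\|e\|_{L^2(B_4)}^2\le c\delta^2,\quad\|\nabla e\|_{L^2(B_2)}^2\le c\delta^3,\quad\|\nabla e\|_{L^2(B)}^2\le c\delta^{-6}.$$

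A shift by $\eta$ in the $x_1$-direction then yields

$$\|e\|_{L^2(B_3)}^2\le2\|e\|_{L^2(B_2)}^2+2\eta^2\|\nabla e\|_{L^2(B)}^2\le c\delta^2 .$$

Extend the nodal values of $e$ from $\overline B$ to $\overline Q$ by reflection in the faces of $B$, and multiply them by those of $\chi$. Doing this in all cells defines $r\in X'$, which equals $e$ on the boxes $B$ and vanishes outside the cells.

On a grid cube, the $L^2$-norm and the $H^1$-seminorm are equivalent to scaled Euclidean norms of the nodal values and of their differences along edges. The latter norms are invariant under reflection. Since $B_1$ is the mirror image of $B_2$, we obtain

$$\|r\|_{L^2(Q)}^2\le c\delta^2,\qquad\|\nabla r\|_{L^2(Q)}^2\le c(\delta^{-6}+\eta^{-2}\delta^2)\le c\delta^{-6},$$

$$\|\nabla r\|_{L^2(B_1)}^2\le c(\delta^3+\eta^{-2}\delta^5)\le c\delta^{-3}.$$

Hence

$$\|r\|_0+\|r\|_{\mathcal D}\le c\delta,\qquad\int_{Q\setminus B}a|\nabla r|^2\le c\delta,\qquad\|r\|_X\le c.\tag{5.6}$$

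Now $(Kw',r)=(L'w',r)_{\mathcal D}-(JMw',r)$ has modulus at most $c\delta$. Since $\ell_1^\nu(r)=0$, (4.5) gives $|(K\phi_i^\nu,r)|\le c\delta^{1/2}$. Consequently, $|(K^0e,r)|\le c\delta^{1/2}$.

By (5.6), the sets $Q\setminus B$ contribute at most $c\delta^{1/2}$ in modulus to $(K^0e,r)$. The remaining contribution is the sum of $\int_Ba|\nabla r|^2$ over the cells. Using (5.6) again, we conclude that

$$\|r\|_X\le c\delta^{1/4}.\tag{5.7}$$

The function $w_1=w-\Phi_1\Theta v-r$ equals $(\phi_1+\phi_2)\ell_2(w)$ on each $B$, so it is constant there. Let $(\cdot,\cdot)_{\bar X}$ be the $X$-inner product formed with $\bar a$. Then $(w_1,z)_{\bar X}=(w_1,z)_X$ and $\|z\|_X\le c\|z\|_{\bar X}$ for all $z\in X_k$. Define $w_2\in X_k$ by

$$(w_2,z)_{\bar X}=(w,z)_X-\sum_\nu(\Theta v)_\nu\cdot\ell_1^\nu(z)\qquad\text{for all }z\in X_k.\tag{5.8}$$

By (4.5) and (5.7), $\|w_1-w_2\|_{\bar X}\le c\delta^{1/4}$.

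We have $(w,z)_X=(Lw,z)_{\mathcal D}+((I-J)Mw,z)$. So (5.2) shows that the right-hand side of (5.8) is bounded by $C\|z\|_0$. Thus the norms $\|w_2\|_X$ and $\|w_2\|_2$, formed with $\bar a$, are at most $C$. Lemma 2.1, applied with $\bar a$, shows that $w_2$ is within $CH^s$ of $X_{k-1}$ in the $\bar X$-norm.

Altogether, $w-\Phi_1\Theta v$ is within $\varepsilon$ of $X_{k-1}$ in the $X$-norm, and (2.3) completes the proof. ∎

**Theorem 5.4 (Divergence for test coefficients).** *There are $\delta$ and $m_0$, depending only on $d$, $\kappa$ and $\lambda$, with the following property. Let $m\ge m_0$, let $a$ be a test coefficient for $(m,n)$, and let $k$ and $\alpha$ be given by (4.2). Then $\rho(E_k)>\lambda$ for the two-grid method and the W-cycle, for both smoothers, and for all admissible parameters.*

*Proof.* For the two-grid method, (5.2), Lemma 5.3 and Theorem 4.3 give

$$E_k=\Psi\Theta+F,\qquad\|F\|_X\le\varepsilon.\tag{5.9}$$

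The W-cycle has the additional term $E_{k-1}^2\Pi_k\mathcal S_k^m$. The levels below $k$ see only $\bar a$, which satisfies Assumption (P). By Lemma 3.1 and (2.3), this term has norm at most $Cm^{-s/2}$. So (5.9) holds for both methods.

Let $\varepsilon\le1/2$. A number $z$ with $|z|\ge1$ is an eigenvalue of $E_k$ if and only if it is a zero of the determinant of order $2q$

$$f(z)=\det\big(I-\Theta(zI-F)^{-1}\Psi\big).$$

The norms of $\Theta$, $\Psi$ and $Z$ are at most $c$. Therefore Lemma 5.2 yields

$$|f(z)-\det(I-Z/z)|\le c\,\varepsilon\qquad\text{for }|z|\ge1 .$$

The moduli of the eigenvalues of $Z$ divide $(\lambda,\lambda_1)$ into at most $2q+1$ intervals. Let $\varrho$ be the midpoint of a longest one. On the circle $|z|=\varrho$ we have $|\det(I-Z/z)|\ge1/c$.

Choose $\delta$, and then $m_0$, so that the error $c\,\varepsilon$ is smaller than this lower bound. Both determinants are holomorphic functions of $1/z$ for $|1/z|\le1/\varrho$. By Rouché's theorem they have equally many zeros with $|z|>\varrho$, and by Lemma 4.1 there is at least one. ∎

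A test coefficient is adapted to one pair $(m,n)$, but it is prescribed only on a small set. This allows us to treat all $m$ with a single coefficient, which is our main result. We return to the original domain $\Omega$.

**Theorem 5.5 (Divergence for a fixed coefficient).** *Let $d\in\{1,2,3\}$, $0<\kappa\le1/125$ and $1\le\lambda<\sqrt2$. There are $0<a_-<a_+$ and $m_0$ such that the set*

$$\mathfrak C=\{a\in L^1(\Omega):a_-\le a\le a_+\},$$

*with the $L^1$-metric, has a dense $G_\delta$-subset whose elements $a$ have the following property. For every $m\ge m_0$ there are infinitely many levels $k$, each with a parameter $\alpha\le1$ satisfying*

$$m^2h_k^4\le\alpha<16\,m^2h_k^4,$$

*such that $\rho(E_k)>\lambda$. This holds for the two-grid method and the W-cycle, for the smoothers (3.1) and (3.2), and for all parameters satisfying (3.3).*

*Proof.* Take $\delta$, the resulting $a_\pm$, and $m_0$ from Theorem 5.4. For $m\ge m_0$ and $n\ge0$, let $k$ and $\alpha$ be given by (4.2). Then $\alpha=h_k^4/H^4$ lies in the stated range. Let $O_{m,n}$ be the set of $a\in\mathfrak C$ for which $\rho(E_k)>\lambda$ holds for both methods, both smoothers and all admissible parameters.

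The matrices on the levels up to $k$ depend continuously on $a\in\mathfrak C$ and on finitely many relaxation parameters. These parameters lie in a compact set, and the conditions (3.3) and $\rho(E_k)\le\lambda$ are closed. Hence the complement of $O_{m,n}$ is closed, and $O_{m,n}$ is open.

Given $a\in\mathfrak C$, replace it by its means over the grid cubes of side $2^{-n}$. For large $n$, a further change on $\Omega'$ turns it into a test coefficient for $(m,n)$. For fixed $m$, the box $\Omega'$ can be taken of volume $O(2^{-nd})$ in the original coordinates. So these test coefficients converge to $a$ in $L^1$ as $n\to\infty$.

By Theorem 5.4, the open set $\bigcup_{n\ge n_0}O_{m,n}$ is thus dense for every $m\ge m_0$ and every $n_0$. Since $\mathfrak C$ is complete, Baire's theorem shows that the intersection of these countably many sets is dense. ∎

*Remark 1.* Take a coefficient from Theorem 5.5 and the smoother (3.2) with $\omega=1$ and $\sigma=1/8$. The two-grid method converges robustly for $m=1$. For each $m\ge m_0$ it diverges for infinitely many pairs $(k,\alpha)$ with $\alpha\ge h_k^4$.

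*Remark 2.* Finite intersections of the open dense sets in the last proof contain smooth coefficients, for which full elliptic regularity holds. So for every $m_1$ there is a smooth $a\in\mathfrak C$ such that each $m\in[m_0,m_1]$ leads to divergence for some pair $(k,\alpha)$ with $\alpha\ge h_k^4$. Even under the regularity assumption of [10], no sufficient number of smoothing steps beyond $m_0$ can be determined from the bounds of the bilinear form alone.

*Remark 3.* Theorem 5.5 remains true if at most half of the $m$ steps are performed after the coarse grid correction. On level $k$ this permutes the factors in (3.4) cyclically. In the proof of Lemma 3.1 it replaces $m$ by at least $m/2$ and adds a bounded factor.

The two-grid statement also holds for the collective Jacobi smoother $\hat{\mathcal A}=\sigma^{-1}(\operatorname{diag}K+J\operatorname{diag}M)$, cf. [12], with $\sigma$ and $\omega$ as in (3.3). Indeed, its proof uses the smoother only through (5.4).

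*Remark 4.* The contrast $a_+/a_-$ and the threshold $m_0$ obtained here are large, and we have not tried to optimize them. The results do not decide the behavior of the smoother (3.1) for small $m$, or of methods with coefficient-dependent coarse spaces. The number $\sqrt2$ is the bound (2.3) for the coarse grid correction. We do not claim that it bounds $\rho(E_k)$.

## Appendix

*Proof of Lemma 2.1.* The regularity argument follows [8], [2]. Put $f=M^{-1}(K+M)v\in V_k$, so that $\|f\|_0=\|v\|_2$. The $H^1$-stability of the $L^2$-projection on uniform meshes gives $\|f\|_{(H^1)^*}\le C\|v\|_X$.

Let $z\in H^1(\Omega_\alpha)$ solve the Neumann problem

$$-\operatorname{div}(a\nabla z)+(1+\alpha^{1/2})z=f .$$

Then $v$ is the $X$-orthogonal projection of $z$ onto $V_k$, and so

$$\inf_{w\in V_{k-1}}\|v-w\|_X\le\inf_{w\in V_{k-1}}\|z-w\|_X\le CH^s\|z\|_{H^{1+s}} .$$

Extend $a$, $f$ and $z$ by even reflection to a torus, and use the Fourier definition of the Sobolev norms. With $\partial z=(\nabla z,z)$ and $\mathbf a=\operatorname{diag}(a,\dots,a,1+\alpha^{1/2})$, the equation reads

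$$z=(1-\Delta)^{-1}\partial^*(I-\mathbf a/a_+)\,\partial z+a_+^{-1}(1-\Delta)^{-1}f .$$

The operators $\partial:H^{1+s}\to H^s$ and $(1-\Delta)^{-1}\partial^*:H^s\to H^{1+s}$ have norm $1$. Multiplication by $I-\mathbf a/a_+$ has norm at most $1-a_-/a_+$ on $L^2$. On $H^{1/4}$ it has norm at most $C$, by the fractional Hardy inequality on each cube of side $\eta$.

By interpolation, its norm on $H^s$ is at most $1-a_-/(2a_+)$ for some small $s>0$. A Neumann series gives

$$\|z\|_{H^{1+s}}\le C\|f\|_{H^{s-1}}\le C\|f\|_{H^{-1}}^{1-s}\|f\|_{L^2}^s\le C\|v\|_X^{1-s}\|v\|_2^s .\qquad∎$$

*Proof of Lemma 3.1.* We adapt the smoothing analysis of [11], [10], [7], and use interpolation as is usual under partial regularity, cf. [13]. The coarse levels with $H>1$ require an extra weight. Put

$$\mu=\max(1,H^2),\qquad\mathcal W=H^{-2}\operatorname{diag}(M,\mu^2M).$$

The matrices $\hat K$ and $\hat S$ are equivalent to the two blocks of $\mathcal W$. Hence $\mathcal A$ and $\hat{\mathcal A}$ are bounded by $C$ from the $\mathcal W$-norm to the $\mathcal W^{-1}$-norm. The Schur complement of $\hat{\mathcal A}$ is $\hat S$, so block elimination shows that $\hat{\mathcal A}^{-1}$ is bounded in the opposite direction.

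By (3.3), the matrix $\mathcal Q=\hat{\mathcal A}-\mathcal A=\operatorname{diag}(\hat K-K,\hat S-S)$ satisfies $0\le\mathcal Q\le C\mathcal W$. Put

$$\mathcal M=\hat{\mathcal A}^{-1}\mathcal Q,\qquad\mathcal N=\mathcal Q^{1/2}\hat{\mathcal A}^{-1}\mathcal Q^{1/2},$$

so that $\mathcal S=(1-\omega)I+\omega\mathcal M$. For $w=\hat{\mathcal A}^{-1}\mathcal Q^{1/2}x$ we have

$$(\mathcal Nx,x)=(\hat{\mathcal A}w,w)\ge(\mathcal Qw,w)=|\mathcal Nx|^2 .$$

Thus $2\mathcal N-I$ is a contraction. On the disk $\mathbb D=\{|2z-1|\le1\}$,

$$|1-\omega+\omega z|^2\le1-\kappa|1-z|^2.\tag{A.1}$$

The spectrum of $\mathcal M$ lies in $\mathbb D$ and does not contain $1$, because $\mathcal A$ is invertible. Hence $\rho(\mathcal S)<1$.

For a polynomial $g$, let $\tilde g(z)=(g(z)-g(0))/z$. Then

$$g(\mathcal M)=g(0)I+\hat{\mathcal A}^{-1}\mathcal Q^{1/2}\tilde g(\mathcal N)\mathcal Q^{1/2}.$$

Von Neumann's inequality [14] bounds a polynomial in a contraction by its maximum modulus on the unit disk. So $\|\tilde g(\mathcal N)\|\le\max_{\mathbb D}|\tilde g|$. Applying the maximum principle to $\tilde g$ on $\mathbb D'=\{|z|\le\kappa/4\}$, we obtain

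$$\|g(\mathcal M)\|_{\mathcal W}\le C\max_{\mathbb D\cup\mathbb D'}|g| .$$

On $\mathbb D'$ we have $|1-\omega+\omega z|\le1-\kappa/2$. Take $g(z)=(1-\omega+\omega z)^m$, and then the same polynomial multiplied by $1-z$. With (A.1) and $\mathcal A=\hat{\mathcal A}(I-\mathcal M)$, this gives

$$\|\mathcal S^m\|_{\mathcal W}\le C,\qquad\|\mathcal A\mathcal S^mv\|_{\mathcal W^{-1}}\le Cm^{-1/2}\|v\|_{\mathcal W}.\tag{A.2}$$

*Levels with $H\le1$.* Here $\mu=1$. The quantity $\|\mathcal Av\|_{M^{-1}}^2=\|Kv\|_{M^{-1}}^2+\|v\|_0^2$ is equivalent to $\|v\|_2^2$. From (A.2) and $\mathcal A\mathcal S^m=\hat{\mathcal A}\mathcal S^m\hat{\mathcal A}^{-1}\mathcal A$ we get

$$\|\mathcal S^mv\|_0\le C\|v\|_0,\qquad\|\mathcal S^mv\|_2\le C\|v\|_2,\qquad\|\mathcal S^mv\|_2\le CH^{-2}m^{-1/2}\|v\|_0 .$$

Interpolation in the Hilbert scale of $M^{-1}(K+M)$ yields

$$\|\mathcal S^m\|_X\le C,\qquad H\|\mathcal S^mv\|_2\le Cm^{-1/4}\|v\|_X .$$

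This proves (a). Under Assumption (P), Lemma 2.1 and (2.3) now give $\|(I-\Pi)\mathcal S^m\|_X\le Cm^{-s/4}$.

*Levels with $H>1$.* Here $\mu=H^2$. Let $v=(y,p)$ and $\mathcal Av=(f_1,f_2)$. Then $\|y\|_0\le\|f_1\|_{M^{-1}}+\|f_2\|_{M^{-1}}$. The equation $Mp=Ky-f_1$ gives $\mu\|p\|_0\le C\|y\|_0+\mu\|f_1\|_{M^{-1}}$. Together,

$$\|v\|_{\mathcal W}\le C\|\mathcal Av\|_{\mathcal W^{-1}} .$$

By (A.2), $\|\mathcal S^m\|_{\mathcal W}\le Cm^{-1/2}$. The same stability estimate on the next coarser level gives $\|\Pi\|_{\mathcal W}\le C$.

*The recursion.* On level $j$ use the norm $(\|y\|_X^2+\mu_j^2\|p\|_X^2)^{1/2}$. It is the $X$-norm if $H_j\le1$, and it is equivalent to $H_j\|\cdot\|_{\mathcal W_j}$ otherwise. On $X_{j-1}$, the norms of levels $j$ and $j-1$ differ by a factor of at most $4$. So the operator norms $e_j$ of the W-cycle satisfy

$$e_0=0,\qquad e_j\le C_1m^{-s/4}+C_1e_{j-1}^2$$

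with a constant $C_1$ of type $C$. If $4C_1^2m^{-s/4}\le1$, induction gives $e_j\le2C_1m^{-s/4}$ for all $j$, which proves (b). ∎
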